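# Model-Free Prediction at Nonrandom Spatial Designs: Oracle Efficiency and the Price of a Nugget

Claude

*Autonomous unpublished manuscript*

## Abstract

Kriging and whitened conformal intervals use neighbouring observations to predict at a target site. When the sites are not sampled at random, their coverage rests on a covariance model and a distributional assumption. We ask whether the same width can be reached by intervals that have finite-sample coverage for every stationary isotropic field in the plane. For almost every realization of a Poisson design, held fixed, we construct one such sequence of intervals that converges to the conditional oracle interval for every regular ergodic field without a nugget. For a Gaussian Matérn field with a nugget, we prove that no valid procedure attains the kriging width, at any confidence level. We also find the exact price as the confidence level tends to one: in the variational formula for the kriging variance, the sum of squared noise terms is replaced by its two largest terms. In a bounded region, validity and oracle efficiency are compatible at all levels if and only if the sites accumulate at the target.

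## 1 Introduction

Conformal prediction has two attractions. Its coverage needs no model (Vovk et al., 2005), and it can lose almost nothing in width when a working model happens to be right (Burnaev and Vovk, 2014). The first property comes from exchangeability. Spatial data often come from a fixed monitoring network, with a target chosen by the user, and are then not exchangeable.

Existing work obtains coverage either from random sampling or from conditions on the field. Mao et al. (2024) prove finite-sample coverage for independently sampled sites. At a fixed target they prove asymptotic coverage on a refining grid, one field at a time. Jiang and Xie (2024) bound the coverage error through mixing coefficients. Luo (2026) treats known probability designs and offers diagnostics for nonrandom sites.

Sen and Saha (2026) obtain both attractions at an arbitrary fixed design. By whitening residuals sequentially, they get exact coverage and, asymptotically, the width of the oracle interval. However, their coverage theorem needs the correct covariance and an elliptical law. This leaves a basic question. Can an interval exploit its neighbours as fully as the oracle does, at a fixed design, when its coverage may not rely on such a model?

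Some assumption must connect the target to the data. We keep only stationarity and isotropy, and impose no condition on moments, smoothness or mixing. Methods based on group invariance (Dobriban and Yu, 2023) do not apply directly, because an irregular design contains no congruent copy of the target together with its neighbours. We find that isotropy controls the joint behaviour of two sites, but not of three. This difference decides the answer. We make three contributions:

1. *Validity for rules that use neighbours.* We calibrate prediction rules that depend on many sites, with finite-sample coverage for every isotropic field.
2. *Oracle efficiency.* On almost every Poisson design, one valid procedure converges to the conditional oracle for all regular ergodic fields without a nugget, Gaussian or not. Among bounded designs, we characterize those that allow oracle efficiency.
3. *The price of a nugget.* For Matérn fields on the same Poisson designs, any positive nugget makes oracle efficiency impossible. Matching bounds give the exact loss at high confidence.

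Several tools are borrowed. Variance formulas for randomly placed point patterns go back to Kendall (1948), and the smoothing effect of circle averages was used by Bourgain (1986). We use a random window as in Hore and Barber (2025), a random scale as in Drucker (2013), and random rounding as in Impagliazzo et al. (2022). The lower bounds use sets that avoid distances (see Bukh, 2008) and boxes of monomials (see Konyagin and Łaba, 2006).

Section 2 states the problem, Section 3 gives the construction, and Section 4 gives the main results. Section 5 discusses their limits. All proofs are in the Supplementary Material.

## 2 Problem definition

### 2.1 Validity for isotropic fields

Let $r(s)=y(s)-\widehat f(x(s))$, $s\in\mathbb R^2$, be the residual field of a fixed mean function $\widehat f$, which may be zero. The target is $s_0=0$. The design is a deterministic sequence of distinct nonzero sites $s_1,s_2,\ldots$. Write $r_i=r(s_i)$. At step $n$ we observe $r_1,\ldots,r_n$.

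We identify $\mathbb R^2$ with $\mathbb C$. A *motion* is a map $g(s)=y+e^{\mathrm i\theta}s$. We write $B(y,\rho)$ for a disc and $U_{y,\rho}$ for the uniform law on it.

**Definition 1.** A field belongs to $\mathcal P$ if there is a jointly measurable random field $\Pi=(\Pi_s)$ of probability laws on $\mathbb R$ such that:

(a) the finite-dimensional distributions of $\Pi$ are invariant under motions;

(b) given $\Pi$, the values at distinct sites are independent, and $r(s)\sim\Pi_s$.

The field is *nugget-free* if the $\Pi_s$ are point masses. It is *ergodic* if $\Pi$ is ergodic under translations.

The class contains every measurable stationary isotropic field $\eta$, and every sum $\eta+\varepsilon$ with independent, identically distributed noise. An interval $\widehat C_n$ computed from $r_1,\ldots,r_n$, possibly with independent randomization, is *valid* if
$$P(r_0\in\widehat C_n)\ge1-\alpha\qquad\text{for every }P\in\mathcal P.$$
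There is no averaging over the sites or the target. A sequence of intervals is valid if every term is.

### 2.2 The oracle interval

Let $F$ be the true conditional distribution function of $r_0$ given $r_1,r_2,\ldots$. We call the field *regular* if, almost surely, $F$ is continuous and has unique $\alpha/2$ and $1-\alpha/2$ quantiles. The *oracle interval* lies between these quantiles. A sequence of intervals is *efficient* at the field if its endpoints converge in probability to those of the oracle.

For a centred Gaussian field, put $\sigma^2=\lim_n\operatorname{Var}(r_0\mid r_1,\ldots,r_n)$. The field is regular when $\sigma>0$. The oracle is then the kriging interval, of width $W^{\mathrm o}(\alpha)=2z\sigma$, where $z$ is the upper $\alpha/2$ normal quantile.

### 2.3 When geometry rules out bounded intervals

**Proposition 1 (Two obstructions).**

(a) *Suppose $s_1,\ldots,s_n$ meet only $m$ of the annuli $\{2^l\le|s|<2^{l+1}\}$, $l\in\mathbb Z$. Under every field in $\mathcal P$, every valid interval is unbounded with probability at least $1-12^m\alpha$.*

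(b) *Suppose $s_1,\ldots,s_n$ are linearly independent over $\mathbb Q$, and coverage is required for the larger class with translations in place of motions in Definition 1. Then the same conclusion holds with probability at least $1-2\alpha$.*

Supplementary Section S6 has the proof. Part (a) shows that data at many distances are needed. Part (b) explains why we assume isotropy as well as stationarity.

## 3 Method

We evaluate candidate rules on a few finely sampled plots, by moving a copy of the target and its neighbours around each plot. A plot does not reveal the joint law at three or more exact positions. We therefore bound each loss by a sum of terms that involve only two exact values.

### 3.1 Rules and pair majorants

We work on the bounded scale $u=\tanh r$ and transform intervals back at the end. A *rule* reports $[a,b]\subseteq[-1,1]$, where $a\le b$ are measurable functions of $u_1,\ldots,u_k$, with $k\ge1$. Its two *losses* are the miss indicator $\mathbf 1\{u_0\notin[a,b]\}$ and the interval score (Gneiting and Raftery, 2007)
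$$S=b-a+\frac2\alpha(a-u_0)_++\frac2\alpha(u_0-b)_+\le\frac6\alpha .$$

A *pair majorant* of a loss $\ell$ is a function
$$\Phi(v,u)=\sum_{0\le i<j\le k}\phi_{ij}(v,u_i,u_j),$$
with each $\phi_{ij}$ continuous and nonnegative on $[-1,1]^{k+3}$, such that $\ell(u)\le\Phi(v,u)$ for all $u\in(-1,1)^{k+1}$ and $v\in[-1,1]^{k+1}$. For example, if $\ell'\ge\ell$ is $L$-Lipschitz in the $\ell^1$ norm, we may take
$$\Phi(v,u)=\ell'(v)+L\sum_{i=0}^k|u_i-v_i|.\tag{1}$$
Each rule comes with a pair majorant for each loss and a bandwidth $\beta\in(0,1]$.

### 3.2 Evaluating a rule on a plot

The argument $v$ will hold the local means
$$\bar u(y)=\int E\{u(s)\mid\Pi\}\,U_{y,\beta}(ds).$$
Write $g\mathbf s=(gs_0,\ldots,gs_k)$. Let $\operatorname{av}_x$ denote the average over motions with $g(0)\sim U_{x,1}$ and a uniform angle. Define
$$\Lambda(g)=E\{\Phi(\bar u(g\mathbf s),u(g\mathbf s))\mid\Pi\},\qquad G_\Phi(x)=\operatorname{av}_x\Lambda(g).$$

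Let $R=2+\max_{i\le k}|s_i|$. We call $x$ the centre of a *plot of mesh $h$* if every point of $B(x,R)$ is within $h$ of an observed site. Let $N(y)$ be the observed site nearest to $y$, with ties broken by index. We estimate $\bar u$ and $G_\Phi$ by
$$\tilde u(y)=\int u(N(s))\,U_{y,\beta}(ds),\qquad\widehat G_\Phi(x)=\operatorname{av}_x\Phi\{\tilde u(g\mathbf s),u(N(g\mathbf s))\}.$$

**Lemma 1 (Uniform evaluation).** *There is a function $e_\Phi(h)$, depending only on $\Phi,\beta,s_1,\ldots,s_k$, that tends to zero as $h\to0$ and satisfies*
$$E|\widehat G_\Phi(x)-G_\Phi(x)|\le e_\Phi(h)$$
*for every plot of mesh $h$ and every field in $\mathcal P$.*

The bound holds even for fields that oscillate far below the mesh. It is proved in Supplementary Section S2.

### 3.3 The calibrated interval

**Algorithm 1.** The inputs are $J$ rules, a tolerance $\epsilon\in(0,\alpha)$, and points $x_1,\ldots,x_{M^2}$ with $|x_{i+1}|\ge2|x_i|>0$. Each point is the centre of a plot of mesh $h$ for every rule.

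1. Split the centres into $M$ consecutive blocks of size $M$, and draw one block uniformly.
2. For each of the $2J$ majorants, let $\widehat p_\Phi$ be the mean of $\widehat G_\Phi(x)$ over that block.
3. Draw $\xi$ uniformly on $[0,\epsilon]$. Round each $\widehat p_\Phi$ up to the grid $\xi+\epsilon\mathbb Z$.
4. Say that a rule *qualifies* if its rounded miss estimate is at most $\alpha-\epsilon$.
5. Report the qualifying rule with the smallest rounded score estimate, breaking ties by index. If none qualifies, report the whole line.

**Theorem 1 (Finite-sample validity).** *There is an absolute constant $C_0$ such that Algorithm 1 is valid whenever*
$$\sum_\Phi\Big\{e_\Phi(h)+\|\Phi\|_\infty\big(C_0M^{-1/2}+|x_1|^{-1}\big)\Big\}\le\epsilon^2.\tag{2}$$

Condition (2) involves only the rules and the design. The proof is in Supplementary Section S3.

## 4 Theoretical guarantees

We first show that validity costs nothing asymptotically when there is no nugget. We then find what it costs when there is one. Finally, we treat bounded regions.

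### 4.1 Efficiency without a nugget

**Assumption 1.** For all $R,h>0$, there are arbitrarily distant discs of radius $R$ in which every point is within $h$ of a site.

Almost every realization of a homogeneous Poisson process satisfies this assumption. Indeed, well separated discs have the required property independently and with the same positive probability.

**Theorem 2 (Universal oracle efficiency).** *Under Assumption 1, for each $\alpha\in(0,1)$ there is one valid sequence of intervals that is efficient at every regular, ergodic, nugget-free field in $\mathcal P$.*

The procedure is given no covariance, and the oracle may be nonlinear with a data-dependent width. Supplementary Section S4 has the proof.

### 4.2 The price of a nugget

Let $r=\eta+\varepsilon$, where $\eta$ is a centred Gaussian field with Matérn covariance $K$, and $\varepsilon$ is independent $N(0,\tau^2)$ noise. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$. Under this law, define the best valid width
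$$W^\star(\alpha)=\inf\big\{w:\ \text{some valid sequence has }P(\text{width of }\widehat C_n\le w)\to1\big\}.$$
The competing procedures may know $K$ and $\tau$, but must be valid on all of $\mathcal P$.

Let $\tau>0$. For $f\in\mathcal H$ and $e_0\in\mathbb R$, put $e_i=-f(s_i)$ for $i\ge1$. The kriging standard deviation has the classical variational form
$$\sigma=\sup\Big\{f(0)+e_0:\ \|f\|_{\mathcal H}^2+\tau^{-2}\sum_{i\ge0}e_i^2\le1\Big\}.$$
Keeping only the two largest noise terms gives
$$\sigma_\star=\sup\Big\{f(0)+e_0:\ \|f\|_{\mathcal H}^2+\tau^{-2}\sup_{0\le i<j}(e_i^2+e_j^2)\le1\Big\}.\tag{3}$$

**Theorem 3 (The price of a nugget).** *Fix $K$ and $\tau$. For almost every realization of a homogeneous Poisson process, listed by distance from the target and used as the design, the following hold.*

(a) *If $\tau=0$, then $W^\star(\alpha)=W^{\mathrm o}(\alpha)$ for every $\alpha\in(0,1)$.*

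(b) *If $\tau>0$, then $W^\star(\alpha)>W^{\mathrm o}(\alpha)$ for every $\alpha\in(0,1)$.*

(c) *If $\tau>0$, then*
$$\lim_{\alpha\to0}\frac{W^\star(\alpha)}{W^{\mathrm o}(\alpha)}=\frac{\sigma_\star}{\sigma}>1.$$

(d) *If $\tau=0$ and the design is thinned to any infinite subsequence with positive minimum spacing, then $W^\star(\alpha)>W^{\mathrm o}(\alpha)$ on that design for every $\alpha\in(0,1)$.*

The proof is in Supplementary Section S5. Part (b) builds isotropic fields whose noise is dependent on one triangle containing the target. The observed data are arbitrarily close in total variation to the Gaussian model, so no diagnostic based on them can detect the change.

To read part (c), let $q=\{K(0)^{-1}+\tau^{-2}\}^{-1}$. Taking $(f,e_0)$ proportional to $(qK(\cdot)/K(0),\tau^2)$ in (3) gives
$$\sigma_\star^2\ge\tau^2+q.$$
The right side is the kriging variance given a single noisy replicate at the target. At high confidence, the whole network is therefore worth at most one such replicate. In contrast, $\sigma^2$ is close to $\tau^2$ on a dense network.

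Part (d) shows that very close sites are necessary, even when they are far from the target. Designs with close pairs or finely sampled cells are usually recommended for covariance estimation (Diggle and Lophaven, 2006). Here they are needed to rule out a hidden nugget.

### 4.3 Bounded regions

**Theorem 4 (Bounded designs).** *If the target is a limit point of the sites, then for each $\alpha$ one valid sequence is efficient at every regular field in $\mathcal P$.*

*Given $\kappa\ge1$, the sequence can be chosen so that both properties extend to all fields $r\circ T$. Here $r\in\mathcal P$, and $T$ is any unknown map with $c|s-t|\le|Ts-Tt|\le\kappa c|s-t|$ for some $c>0$.*

*Conversely, if the design is bounded and the target is not a limit point, then for all small $\alpha$ no valid sequence is efficient at any regular field.*

The sites may approach the target at any speed and from one side only. The extension covers nonstationary deformation models in the sense of Sampson and Guttorp (1992). The converse applies to geometries such as the block and whole-state holdouts of Sen and Saha (2026), however many sites lie outside the excluded region. Supplementary Section S4 has the proof.

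## 5 Discussion

At a fixed design, a spatial model supplies both the predictor and the independence of the noise. The first can be learned under a model-free coverage guarantee. Isotropy lets us verify the second only for pairs of sites, and formula (3) measures the resulting loss.

These results establish what is possible. The sample sizes required by the construction are far too large for routine use, and we report no numerical study. The mean function is fixed throughout. Our results also do not contain those of Sen and Saha (2026), which allow any known covariance.

Three questions remain open. We do not know $W^\star(\alpha)$ at a fixed level when $\tau>0$. We do not know whether close pairs can replace the plots of Assumption 1. Finally, Theorem 4 does not address relative widths for nugget-free fields, whose oracle interval shrinks to a point when the sites accumulate at the target.

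---

# Supplementary Material

Sections S1–S3 prove validity, and Section S4 proves efficiency. Section S5 proves Theorem 3, and Section S6 proves Proposition 1.

## S1 Averages of isotropic fields

Let $J_m$ denote the Bessel functions, and recall that $|J_0(t)|\le\min(1,t^{-1/2})$. For a finite signed measure $\mu$ with Fourier transform $\widehat\mu$, define
$$Q_\mu(\omega)=\iint J_0(\omega|x-y|)\,\mu(dx)\mu(dy)=\frac1{2\pi}\int_0^{2\pi}|\widehat\mu(\omega e^{\mathrm i\theta})|^2d\theta .$$
Its limit $Q_\mu(\infty)$ is the sum of the squared atoms of $\mu$.

Let $Z$ be either $G_\Phi$ or $\phi(u)$ with $\phi$ bounded and measurable, and put $\bar Z=E(Z\mid\Pi)$. Then $\bar Z$ is bounded, jointly measurable and motion invariant in law. For $G_\Phi$, this uses the fact that finite-dimensional distributions determine the joint laws of integrals of a measurable field.

The field $\bar Z$ is also mean-square continuous. Indeed,
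$$E\{\bar Z(t)-\bar Z(0)\}^2=E\int_{[0,1]^2}\{\bar Z(s+t)-\bar Z(s)\}^2ds,$$
which tends to zero with $t$ by continuity of translation in $L^2$ and bounded convergence.

**Lemma S1.** *There is a measure $\Gamma$ on $[0,\infty]$, of mass $EZ(0)^2$, such that*
$$E\Big(\int Z\,d\lambda-\int\bar Z\,d\mu\Big)^2=\int Q_{\lambda-\mu}\,d\Gamma$$
*for every finitely supported probability $\lambda$ and every absolutely continuous probability $\mu$.*

*Proof.* By conditional independence, the left side is
$$E\Big\{\int\bar Z\,d(\lambda-\mu)\Big\}^2+Q_{\lambda-\mu}(\infty)\,E\{Z(0)-\bar Z(0)\}^2.$$
A continuous radial positive-definite function on the plane has the form $\int J_0(\omega|s|)\Gamma(d\omega)$ for a finite measure on $[0,\infty)$ (Schoenberg, 1938). Apply this to $E\bar Z(0)\bar Z(s)$, and add an atom at infinity for the second term. ∎

**Lemma S2.** *Let $\mu=U_{y,t}$, and let $\lambda$ be its image under a map $N$ that moves points by at most $h\le t$. Then $Q_{\lambda-\mu}\le C(h/t)^{2/5}$.*

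*Proof.* Rescale so that $t=1$. The Fourier formula gives $Q_{\lambda-\mu}(\omega)\le\omega^2h^2$.

Let $Y,Y'$ be independent with law $\mu$. Outside the event $|Y-Y'|\le4h$, whose probability is at most $16h^2$, we have $|N(Y)-N(Y')|\ge|Y-Y'|/2$. Hence
$$Q_{\lambda-\mu}\le2Q_\lambda+2Q_\mu\le C(h^2+\omega^{-1/2}).$$
Use the first bound for $\omega\le h^{-4/5}$ and the second otherwise. ∎

## S2 Pair majorants can be evaluated on a plot

*Proof of Lemma 1.* Constants may depend on the rule. Call a quantity *negligible* if it tends to zero in $L^1$ as $h\to0$, uniformly over fields and plots. Let $D=B(x,R-1)$, which contains every $gs_i$ in the average.

*Step 1: reduction to products.* Lemmas S1 and S2 give $E|\tilde u(y)-\bar u(y)|^2\le C(h/\beta)^{2/5}$ for $y\in D$. Since $\Phi$ is uniformly continuous, replacing $\tilde u$ by $\bar u$ has a negligible effect. By uniform polynomial approximation, it is then enough to treat one term $\psi(v)\phi_1(u_i)\phi_2(u_j)$ with polynomial factors and $i\ne j$.

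*Step 2: circle averages of the sampling error are small.* Put
$$f(y)=\mathbf 1_D(y)\big[\phi_2\{u(N(y))\}-E\{\phi_2(u(y))\mid\Pi\}\big].$$
With $d=s_j-s_i\ne0$, define
$$T_mf(y)=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm im\theta}f(y+e^{\mathrm i\theta}d)\,d\theta.$$
This is a Fourier multiplier of modulus $|J_m(|d|\omega)|$ at frequencies of length $\omega$. The modulus is at most one and vanishes at infinity.

Let $f_t=f*U_{0,t}$. Plancherel's theorem gives
$$\|T_m(f-f_t)\|_2\le C\sup_\omega|J_m(|d|\omega)|\min(2,t\omega),$$
which tends to zero with $t$. Lemmas S1 and S2 apply to each disc of radius $t$ inside $D$. The centres of discs meeting the boundary occupy area $O(t)$. Thus $E\|f_t\|_2^2\le C\{t+(h/t)^{2/5}\}$. Taking $t=\sqrt h$ shows that $\|T_mf\|_2$ is negligible for each $m$.

*Step 3: replacing one factor at a time.* Parametrize $g$ by $y=gs_i$ and its angle $\theta$. Replacing $\phi_2\{u(N(gs_j))\}$ by $E\{\phi_2(u(gs_j))\mid\Pi\}$ changes the average by
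$$\iint\Psi(y,\theta)F_1(y)f(y+e^{\mathrm i\theta}d)\,dy\,d\theta.\tag{S1}$$
Here $F_1$ is the other bounded factor, and
$$\Psi(y,\theta)=\frac1{2\pi^2}\mathbf 1\{|y-e^{\mathrm i\theta}s_i-x|\le1\}\,\psi(\bar u(g\mathbf s)).$$

The function $\bar u$ is $2/\beta$-Lipschitz. Hence $\Psi$ is bounded and $\|\Psi(\cdot,\cdot+t)-\Psi\|_1\le C|t|$, with a deterministic constant. Its Fejér mean of order $H$ in $\theta$ is therefore within a deterministic $\delta_H\to0$ of $\Psi$ in $L^1$. That mean has the form $\sum_{|m|\le H}a_m(y)e^{\mathrm im\theta}$, with $a_m$ bounded and supported in $D$.

By the Cauchy–Schwarz inequality, (S1) is at most $C\delta_H+C\sum_{|m|\le H}\|T_mf\|_2$ in absolute value. Letting $h\to0$ and then $H\to\infty$ shows that it is negligible.

This argument used only the boundedness of $F_1$. We may thus exchange $i$ and $j$ and replace the first factor too. By conditional independence at the distinct points $gs_i$ and $gs_j$, the result is the corresponding term of $G_\Phi(x)$. ∎

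## S3 Finite-sample validity

### S3.1 The moved experiment

Let $\rho$ be the largest $|x|$ in the chosen block. Draw a motion $g_0$ with $g_0(0)\sim U_{0,\rho}$ and a uniform angle, independently of the field. Run the procedure with $r(g_0s_i)$ in place of $r_i$, including at the target.

By invariance, the joint law of the block, the data and the target value is unchanged. We may therefore compute all probabilities in this *moved experiment*.

**Lemma S3.** *For $Z$ as in Section S1,*
$$E\Big|\frac1M\sum_{x\in\text{block}}Z(g_0x)-\int\bar Z\,dU_{0,\rho}\Big|\le C_0\|Z\|_\infty M^{-1/2}.$$

*Proof.* Fix a block and $g_0$. Let $\lambda$ be uniform on the moved block, let $Q=Q_{\lambda-U_{0,\rho}}$, and let $\rho_-$ be the smallest $|x|$ in the block. The moved points lie in $B(0,2\rho)$ and are at least $\rho_-$ apart. As in Lemma S2,
$$Q(\omega)\le\min\big\{4,\ 9\omega^2\rho^2,\ 2/M+C(\omega\rho_-)^{-1/2}\big\}.$$

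Fix $\omega$ and sum over the $M$ blocks. Use the second bound when $\omega\rho\le1$ and the third when $\omega\rho_-\ge1$. The radii grow geometrically, so both sums are bounded by an absolute constant. At most one block remains, and it contributes at most $4$.

Thus $EQ(\omega)\le C/M$ for every $\omega\in[0,\infty]$. Now apply Lemma S1 conditionally on the block and $g_0$. ∎

### S3.2 Selection by random rounding

**Lemma S4.** *Apply steps 3–5 of Algorithm 1 to estimates $\widehat p_\ell$ of the $2J$ losses. Suppose that, in the moved experiment, there are functions $p_\ell$ of $(\Pi,\rho)$ with*
$$E(\ell\mid\Pi,\rho)\le p_\ell,\qquad\sum_\ell E|\widehat p_\ell-p_\ell|\le\epsilon^2.\tag{S2}$$
*Then the reported interval misses with probability at most $\alpha$.*

*Further, let $j$ be a positive integer determined by $\Pi$. Let $\mathcal E$ be the event that $j\le J$ and the miss bound of rule $j$ is at most $\alpha-2\epsilon$. Then rule $j$ qualifies with probability at least $P(\mathcal E)-\epsilon$. If $S_j$ is its score, the reported score satisfies*
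$$ES\le E(p_{S_j}\mathbf 1_{\mathcal E})+\epsilon+\frac6\alpha\{\epsilon+P(\mathcal E^c)\}.\tag{S3}$$

*Proof.* Consider the ideal selection that uses $p_\ell$ with the same $\xi$. Two numbers are rounded differently with probability at most their distance divided by $\epsilon$. So all actual and ideal rounded values agree outside an event of probability at most $\epsilon$.

The ideal selection depends only on $(\Pi,\rho,\xi)$. Given these, it misses with probability at most $\alpha-\epsilon$. This proves coverage.

On $\mathcal E$, rule $j$ qualifies in the ideal selection, so the ideal rule has conditional expected score at most $p_{S_j}+\epsilon$. Bounding the score by $6/\alpha$ on the exceptional events gives (S3). ∎

*Proof of Theorem 1.* For a loss $\ell$ with majorant $\Phi$, set $p_\ell=E\{\Lambda(g_0)\mid\Pi,\rho\}$. The majorant property gives the first part of (S2).

Shifting $U_{0,\rho}$ by a vector of length at most one changes it by at most $1/\rho$ in total variation. Hence
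$$\Big|p_\ell-\int G_\Phi\,dU_{0,\rho}\Big|\le\|\Phi\|_\infty/|x_1|.\tag{S4}$$
Lemma S3 compares this integral with the block mean of $G_\Phi(g_0x)$. Lemma 1, applied given the block and $g_0$, compares that mean with $\widehat p_\Phi$. Condition (2) now gives the second part of (S2). ∎

## S4 Oracle efficiency

Let $[a^{\mathrm o},b^{\mathrm o}]$ be the oracle interval on the $u$ scale, and let $S^{\mathrm o}$ be its expected score.

**Lemma S5.** *At a regular field, any sequence of intervals with $\limsup ES\le S^{\mathrm o}$ is efficient.*

*Proof.* Write $F$ on the $u$ scale. Given all the data and the randomization, the expected score of $[a,b]$ exceeds that of the oracle by
$$\frac2\alpha\int_{a^{\mathrm o}}^a\Big\{F(t)-\frac\alpha2\Big\}dt+\frac2\alpha\int_{b^{\mathrm o}}^b\Big\{F(t)-1+\frac\alpha2\Big\}dt.$$
Both terms are nonnegative. If an endpoint is wrong by at least $\delta$, their sum is at least a positive random variable depending only on $F$ and $\delta$. The sum tends to zero in mean, so the endpoints converge in probability. ∎

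For a majorant $\Phi$, write $E\Phi=E\Phi(\bar u(\mathbf s),u(\mathbf s))$. By invariance, this equals both $EG_\Phi(0)$ and $Ep_\ell$.

**Lemma S6.** *Under Assumption 1, every countable list of rules yields a valid sequence with the following property. Suppose the field is ergodic and a listed rule has majorants with $E\Phi^{\mathrm{miss}}<\alpha$. Then that rule qualifies with probability tending to one, and $\limsup ES\le E\Phi^{\mathrm{score}}$.*

*Proof.* At stage $J$, use the first $J$ rules and $\epsilon=\alpha/(J+1)$. By Lemma 1 and Assumption 1, we can choose $h$, $M$ and centres with $|x_1|\ge J$ that satisfy (2). By compactness, finitely many sites suffice for the plots.

Choose increasing $n_J$ so that stage $J$ uses only the first $n_J$ sites. Run that stage for $n_J\le n<n_{J+1}$, and report the whole line before $n_1$. Theorem 1 gives validity.

By (S4) and the mean ergodic theorem, the miss bound of the given rule converges in probability to $E\Phi^{\mathrm{miss}}$. Thus $P(\mathcal E)\to1$ in Lemma S4, which gives both claims. ∎

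*Proof of Theorem 2.* List all rules of the following form. The endpoints are the minimum and maximum of two rational polynomials in finitely many $u_i$, clipped to $[-1,1]$. The numbers $\beta,\gamma\in(0,1]$ are rational. The majorants are given by (1), with $\ell'=S$ for the score and
$$\ell'=\min\big\{1,\ \gamma^{-1}\max(a+\gamma-u_0,\ u_0-b+\gamma,\ 0)\big\}\tag{S5}$$
for the miss indicator. Use the sequence from Lemma S6.

Fix a regular, ergodic, nugget-free field and $\delta>0$. Widen the oracle by $\delta/4$ at each end, clipping to $[-1,1]$, and call the result $[a',b']$. Its expected score is at most $S^{\mathrm o}+\delta/2$. Uniqueness of the quantiles gives $P\{u_0\notin(a',b')\}<\alpha$.

Clipped rational polynomials are dense in probability among $[-1,1]$-valued functions of $(u_1,u_2,\ldots)$. So listed endpoints converge almost surely to $a',b'$ along some sequence. Let $\gamma\to0$ along it. By the reverse Fatou lemma, some choice has expected score below $S^{\mathrm o}+\delta$ and expectation of (S5) below $\alpha$.

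Keep this choice and let $\beta\to0$. Since there is no nugget, mean-square continuity gives $\bar u(s_i)\to u_i$ in $L^2$. Hence $E\Phi\to E\ell'$ for both majorants. Lemma S6 gives $\limsup ES\le S^{\mathrm o}+\delta$. As $\delta$ is arbitrary, Lemma S5 completes the proof. ∎

*Proof of Theorem 4.* List the constant rules with rational endpoints. At stage $J$, use the first $J$ of them and $\epsilon=\alpha/(J+1)$. Choose $M$ with $(12J/\alpha)C_0M^{-1/2}\le\epsilon^2$. Choose *sites* $x_1,\ldots,x_{M^2}$ in $B(0,1/J)$ with $|x_{i+1}|\ge2\kappa|x_i|$.

Estimate each loss by the mean of $\ell(u(x))$ over a random block, and apply steps 3–5. Schedule the stages as in Lemma S6. By Lemma S3, (S2) holds with
$$p_\ell=\int E\{\ell(u(s))\mid\Pi\}\,U_{0,\rho}(ds).$$
The sequence is therefore valid.

Next, take sites tending to zero. For each bounded measurable $\phi$, the running mean of $\phi(r)$ at these sites tends to $\int\phi\,d\Pi_0$ in $L^2$. This follows from conditional independence and mean-square continuity. Thus the data determine $\Pi_0$, and the conditional law of $r_0$ given the data is $\Pi_0$.

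At a regular field, let $j$ be the first rule that, under $\Pi_0$, has miss probability below $\alpha$ and expected score within $\delta$ of the oracle's. A slightly widened rational interval shows that $j$ is finite almost surely. Since $\rho\to0$, each $p_\ell$ tends in probability to the mean of $\ell$ under $\Pi_0$. Now (S3) and bounded convergence give $\limsup ES\le S^{\mathrm o}+\delta$. Lemma S5 gives efficiency.

Observing $r\circ T$ is equivalent in law to observing $r$ on the design $Ts_i-T0$. The distances of the chosen sites from the target still at least double and still tend to zero with $J$. The procedure uses no other geometric information, so the same proof applies.

Finally, a bounded design that stays away from zero meets finitely many annuli. The converse follows from Proposition 1(a). ∎

## S5 The price of a nugget

We use standard facts about the Matérn model. Its covariance decays exponentially and is real analytic away from zero, and the field is ergodic. Its spectral density is a positive multiple of $(c^2+\omega^2)^{-\nu-1}$, where $\nu$ is the smoothness. Hence $\mathcal H$ is a Sobolev space in which $C_c^\infty$ is dense.

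Almost surely, the Poisson design is locally finite and satisfies Assumption 1. It also has the following properties.

- (D1) The complex numbers $s_1,s_2,\ldots$ are algebraically independent over $\mathbb Q$.
- (D2) For every $j$, $\sum_iK(s_j-s_i)^2<\infty$.
- (D3) For $i\ne j$, $K(s_i)\{K(0)+\tau^2\}\ne K(s_j)K(s_i-s_j)$.

Property (D1) excludes countably many null sets, and (D2) follows from exponential decay. For (D3), fix $s_j$. The difference of the two sides is analytic in $s_i$ on the connected set $\mathbb R^2\setminus\{0,s_j\}$ and is positive near zero. Its zero set is therefore null.

*Proof of Theorem 3(a).* The space $\mathcal H$ contains a bump $f$ with $f(0)=1$ that vanishes at all sites. Hence $\sigma\ge1/\|f\|_{\mathcal H}>0$, and Theorem 2 gives $W^\star\le W^{\mathrm o}$. A limiting width below $2z\sigma$ would undercover under the Gaussian law itself. ∎

### S5.1 The kriging error involves at least three noise terms

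Let $\tau>0$, and write $E(r_0\mid r_1,\ldots,r_n)=\sum_iw_i^{(n)}r_i$. This martingale converges in $L^2$. Taking covariances with $\varepsilon_i$ shows that $w_i^{(n)}$ has a limit $w_i$. Also, $\tau^2\sum_i(w_i^{(n)})^2\le K(0)$. By (D2), the kriging equations pass to the limit:
$$\sum_lw_lK(s_i-s_l)+\tau^2w_i=K(s_i),\qquad i\ge1.$$
If all weights except $w_j$ vanished, the equations at $j$ and at another index would contradict (D3). So at least two weights are nonzero.

Let $X$ be the limiting standardized kriging error. Put $f(s)=\operatorname{Cov}\{X,\eta(s)\}$ and $e_i=\operatorname{Cov}(X,\varepsilon_i)$. Then $e_0=\tau^2/\sigma$, and $e_i=-\tau^2w_i/\sigma=-f(s_i)$ for $i\ge1$. Moreover,
$$f(0)+e_0=\sigma,\qquad\|f\|_{\mathcal H}^2+\tau^{-2}\sum_{i\ge0}e_i^2=1.$$
At least three $e_i$ are nonzero. The constraint in (3) is thus strict at this point, and $\sigma_\star>\sigma$.

### S5.2 Hiding dependence on one triangle

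*Proof of Theorem 3(b).* Relabel so that $w_1w_2\ne0$. Let $\psi_0,\psi_1,\psi_2$ be bounded by one and centred under $N(0,\tau^2)$.

*Step 1: an isotropic perturbation.* Put $b_0=s_1-s_2$, $b_1=s_2$ and $b_2=-s_1$. Then $\sum_lb_l=\sum_lb_ls_l=0$.

Let $\zeta$ be a standard Gaussian point of $\mathbb C$. Let $V_1,V_2$ be uniform angles and $V_0=-V_1-V_2$, with $\eta,\zeta,V_1,V_2$ independent. Define
$$\theta_l(s)=\omega\operatorname{Re}(\zeta b_ls)+V_l\pmod{2\pi}.$$
A rotation multiplies $\zeta$ by a unit. A translation shifts the $V_l$ by amounts that sum to zero. So these phases are motion invariant in law.

Given the phases, draw the noise independently at each site, with density
$$1+\frac13\sum_{l=0}^2\psi_l(\varepsilon)\cos\theta_l(s)$$
relative to $N(0,\tau^2)$. Adding $\eta$ gives a field in $\mathcal P$.

*Step 2: its law on the design.* Multiply these densities over $s_0,\ldots,s_n$, and expand each cosine into exponentials. A term is indexed by a set $I$ of sites, labels $l(i)$ and signs $\chi_i$. Its mean tends to zero as $\omega\to\infty$ unless both of the following hold:

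1. $\sum_{i\in I}\chi_ib_{l(i)}s_i=0$.
2. The sum of the signs carrying label $l$ is the same for $l=0,1,2$.

By (D1), the first condition is a polynomial identity. It excludes every site $i\ge3$. It also forces sites 1 and 2 either to be both absent, or to have labels 1 and 2 with equal signs. The second condition then leaves only $I=\emptyset$, or $I=\{0,1,2\}$ with $l(i)=i$ and equal signs.

The relative density of the noise vector therefore converges uniformly to
$$1+\tfrac1{108}\psi_0(\varepsilon_0)\psi_1(\varepsilon_1)\psi_2(\varepsilon_2).$$
Let $A_n$ be the coverage event of a valid interval. We may also replace $\psi_0$ by $-\psi_0$. Under the original Gaussian law, we obtain
$$P(A_n)\ge1-\alpha+\tfrac1{108}\big|E\{\mathbf 1_{A_n}\psi_0(\varepsilon_0)\psi_1(\varepsilon_1)\psi_2(\varepsilon_2)\}\big|.\tag{S6}$$

*Step 3: the oracle width contradicts (S6).* Suppose $W^\star\le W^{\mathrm o}$. A diagonal choice gives valid intervals, along some $n\to\infty$, with width at most $W^{\mathrm o}+o_P(1)$. Standardize them by the conditional mean and standard deviation of $r_0$.

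Their lengths are at most $2z+o_P(1)$, so their normal probabilities are at most $1-\alpha+o_P(1)$. These probabilities have mean at least $1-\alpha$, and hence converge in probability to $1-\alpha$. The endpoints must then converge to $-z$ and $z$, because $[-z,z]$ is the unique most probable interval of its length. Thus $\mathbf 1_{A_n}\to\mathbf 1\{|X|\le z\}$ in probability, and (S6) gives
$$E\big[\mathbf 1\{|X|\le z\}\psi_0(\varepsilon_0)\psi_1(\varepsilon_1)\psi_2(\varepsilon_2)\big]=0.$$

By scaling and approximation, this holds for all centred square-integrable $\psi_l$. Take the Hermite polynomials $H_j,H_1,H_1$ of $\varepsilon/\tau$, with $j\ge1$. Gaussian integration by parts gives
$$c_0^jc_1c_2\,E\big[\mathbf 1\{|X|\le z\}H_{j+2}(X)\big]=0,\qquad c_l=\operatorname{Corr}(X,\varepsilon_l)\ne0.$$
All Hermite coefficients of the indicator above degree two would vanish. This is impossible, since the indicator is not a polynomial. ∎

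*Proof of Theorem 3(d).* Let $\delta>0$ be smaller than every distance among the retained sites and the target. Take a nonzero smooth radial function $\psi$ supported in $B(0,\delta/2)$. Its Fourier transform decays faster than any power. After scaling $\psi$ down, $K-\psi*\psi$ is therefore a continuous isotropic covariance.

On the design and the target, the original field has the same law as a Gaussian field with this covariance plus a nugget of variance $\psi*\psi(0)>0$. The kriging equations are unchanged, and (D1)–(D3) pass to subsequences. The argument of Section S5.1 again gives two nonzero weights, so the proof of (b) applies. ∎

### S5.3 The lower bound at high confidence

We show that $\liminf_{\alpha\to0}W^\star(\alpha)/(2z)\ge\sigma_\star$. The idea is to make many noise terms large together, at nearly the probability of making two of them large.

*Step 1: the shift.* Take any $f\in C_c^\infty$ and $e_0$ for which the constraint in (3) is strict. By density and $\|f\|_\infty\le K(0)^{1/2}\|f\|_{\mathcal H}$, the value $f(0)+e_0$ can be arbitrarily close to $\sigma_\star$.

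Choose $k\ge1$ with $e_i=0$ for $i>k$. We may assume $n\ge k$. Let $i_*\le k$ maximize $|e_i|$. Choose $A\ge B>0$ and $\gamma>0$ such that
$$A>\frac{e_{i_*}^2}{\tau^2},\qquad B>\max_{i\ne i_*}\frac{e_i^2}{\tau^2},\qquad c:=\|f\|_{\mathcal H}^2+A+(1+\gamma)B<1.$$

*Step 2: phases that are often small together.* The differences $d_i=s_i-s_{i_*}$, for $0\le i\le n$ and $i\ne i_*$, are algebraically independent by (D1). Consider monomials in the $k$ differences with $i\le k$. Let $\mathcal M$ contain those with all exponents below $D$, and $\mathcal M^+$ those with all exponents at most $D$. Fix $D$ so large that $|\mathcal M^+|\le(1+\gamma)|\mathcal M|$.

With $\zeta$ as before and independent $V_m$ uniform on $[0,1]$, define
$$\theta_m(s)=\omega\operatorname{Re}\{\zeta m(s-s_{i_*})\}+V_m\pmod1,\qquad m\in\mathcal M.$$
This field is motion invariant in law.

For distinct monomials $w$, the variables $Y_w=\omega\operatorname{Re}(\zeta w)\bmod1$ converge jointly to independent uniforms as $\omega\to\infty$. This follows from their Fourier coefficients and algebraic independence. We have $\theta_m(s_{i_*})=V_m$, and $\theta_m(s_i)=V_m+Y_{md_i}$ otherwise. In the limit, the phase vectors at sites $i>k$ are thus independent and uniform, and independent of those at sites $i\le k$.

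Define $a\le b$ by $a^{|\mathcal M|}=e^{-Az^2/2}$ and $b^{|\mathcal M|}=e^{-Bz^2/2}$. For large $z$, $2b<1$. Put $\mathcal B_{i_*}=[0,a]^{\mathcal M}$, and $\mathcal B_i=[0,2b]^{\mathcal M}$ for the other $i\le k$.

If all $V_m\le a$, and $Y_w\le b$ for all $w\in\mathcal M^+$, then $\theta(s_i)\in\mathcal B_i$ for every $i\le k$. In the limit, this has probability at least
$$\exp\big[-\{A+(1+\gamma)B\}z^2/2\big].\tag{S7}$$

*Step 3: the noise.* Let $\mu_i$ be the law of $ze_i+\varepsilon$ given $|\varepsilon|\le\sqrt z$. Its density relative to $N(0,\tau^2)$ is at most $\exp\{z^2e_i^2/(2\tau^2)+O(z^{3/2})\}$. By the choice of $A$ and $B$, for large $z$ there is a probability law $\mu_i'$ with
$$|\mathcal B_i|\,\mu_i+(1-|\mathcal B_i|)\,\mu_i'=N(0,\tau^2).$$

At each site $s$, independently choose $i$ uniformly from $\{0,\ldots,k\}$. Draw the noise from $\mu_i$ if $\theta(s)\in\mathcal B_i$, and from $\mu_i'$ otherwise. Adding an independent $\eta$ gives a field in $\mathcal P$.

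The noise vector depends on the phases only through finitely many indicators of boxes with null boundaries. Its law therefore converges in total variation as $\omega\to\infty$, and validity passes to the limit. The limiting law dominates
$$\mu_0\otimes\cdots\otimes\mu_k\otimes N(0,\tau^2)^{\otimes(n-k)}$$
multiplied by (S7) and by $(k+1)^{-k-1}$.

*Step 4: the signal.* Let $\langle f,\eta\rangle\sim N(0,\|f\|_{\mathcal H}^2)$ be the Gaussian variable associated with $f$. For a measurable set $\mathcal A$, the Cameron–Martin formula states that
$$P(\eta\in\mathcal A)=E\big[\mathbf 1\{\eta+zf\in\mathcal A\}\exp\{-z\langle f,\eta\rangle-z^2\|f\|_{\mathcal H}^2/2\}\big].$$
The shifts $zf$ and $ze_i$ cancel at every observed site. At the target they add $y=z\{f(0)+e_0\}$.

Let $\Omega_z$ be the event that $\langle f,\eta\rangle$ and $|\varepsilon_0|,\ldots,|\varepsilon_k|$ are all at most $\sqrt z$. Under the original Gaussian law, every valid interval satisfies
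$$\alpha\ge(k+1)^{-k-1}e^{-cz^2/2-z^{3/2}}\,P\big(r_0+y\notin\widehat C_n,\ \Omega_z\big).$$
Now $\alpha\le e^{-z^2/2}$, $c<1$ and $P(\Omega_z)\to1$. Hence $P(r_0+y\in\widehat C_n)\to1$ as $\alpha\to0$, uniformly in $n$ and in the valid interval.

The same holds for $r_0-y$, by changing the signs of $f$ and $e_0$. Therefore $W^\star(\alpha)\ge2z\{f(0)+e_0\}$ for all small $\alpha$. ∎

### S5.4 The matching upper bound

Fix $k\ge1$, and let $\mathbf K$ be the covariance matrix of $\eta(s_0),\ldots,\eta(s_k)$. For $f,e\in\mathbb R^{k+1}$, define
$$X_{ij}=f^\top\mathbf K^{-1}f+\tau^{-2}(e_i^2+e_j^2),\qquad\|(f,e)\|=\max_{i<j}X_{ij}^{1/2}.$$
Let $\sigma_k$ be the norm of the functional $f_0+e_0$ on the subspace where $f_i+e_i=0$ for $1\le i\le k$.

The quantity $f^\top\mathbf K^{-1}f$ is the smallest squared $\mathcal H$ norm of an interpolant. Hence $\sigma_k$ is (3) with the sites after $s_k$ omitted. A weak limit of maximizers satisfies all the constraints in (3), so $\sigma_k\downarrow\sigma_\star$.

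By the Hahn–Banach theorem, there are weights $t_1,\ldots,t_k$ such that
$$\Big|f_0+e_0-\sum_{i=1}^kt_i(f_i+e_i)\Big|\le\sigma_k\|(f,e)\|\qquad\text{for all }f,e.\tag{S8}$$
Fix $\delta>0$ and put $z'=(1+\delta)z$. Consider the rule $\sum_it_ir_i\pm\sigma_kz'$.

The function $\chi(x)=E\tanh(x+\varepsilon)$ is a homeomorphism from $\mathbb R$ to $(-1,1)$. For $v,u$ in the open cube, set $f_i=\chi^{-1}(v_i)$ and $e_i=\operatorname{artanh}(u_i)-f_i$. Define
$$\phi_{ij}(v,u_i,u_j)=\min\{1,(X_{ij}-z'^2+1)_+\}.$$
Since $X_{ij}\to\infty$ at the boundary of $[-1,1]^{k+3}$, this extends continuously there with value one. By (S8), a miss forces some $X_{ij}>z'^2$, whatever $v$ is. Thus $\Phi=\sum_{i<j}\phi_{ij}$ is a pair majorant of the miss indicator. For the score, use the constant majorant $6/\alpha$.

Under the Gaussian model, $\bar u(s_i)\to\chi(\eta(s_i))$ in probability as $\beta\to0$. At this limit, each $X_{ij}$ is chi-squared with $k+3$ degrees of freedom. Consequently,
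$$\lim_{\beta\to0}E\Phi\le(k+1)^2P(\chi^2_{k+3}>z'^2-1)=o(\alpha)\qquad(\alpha\to0).$$

For each small $\alpha$, choose $\beta$ with $E\Phi<\alpha$. Apply Lemma S6 to the list that repeats this one rule. The resulting sequence is valid and reports the rule with probability tending to one. Hence $W^\star(\alpha)\le2(1+\delta)z\sigma_k$.

Letting $\alpha\to0$, and then $\delta\to0$ and $k\to\infty$, gives $\limsup W^\star(\alpha)/(2z)\le\sigma_\star$. Together with Sections S5.1 and S5.3, this proves Theorem 3(c). ∎

## S6 Geometric obstructions

*Proof of Proposition 1.* Suppose an invariant random set $A$ contains the target and none of $s_1,\ldots,s_n$ with probability at least $p$. Take any independent field with law $P\in\mathcal P$, and replace its values on $A$ by a constant $y$. Coverage for the new field gives $p\,P(y\notin\widehat C_n)\le\alpha$.

Let $y\to\infty$ through the integers. The reverse Fatou lemma shows that $\widehat C_n$ is unbounded with $P$-probability at least $1-\alpha/p$.

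For (a), take an independent, uniformly rotated and shifted square lattice of spacing $3\cdot2^l$ for each occupied annulus $l$. Let $A_l$ be the union of the open discs of radius $2^{l-1}$ about its points. No two points of $A_l$ have distance in $[2^l,2^{l+1})$, and $P(0\in A_l)=\pi/36>1/12$. The intersection of these sets gives $p\ge12^{-m}$.

For (b), Kronecker's theorem gives $\xi\in\mathbb R^2$ such that every $\xi\cdot s_i$ is within $\delta$ of $1/2$ modulo one. With $V$ uniform on $[0,1]$, take
$$A=\{s:\ \xi\cdot s+V\bmod1\in[0,1/2)\}.$$
This set is translation invariant in law and gives $p\ge1/2-2\delta$. Let $\delta\to0$. ∎
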